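# Iterative Approximation of the KSG Mutual Information Estimate in Optimal Time on Fixed-Precision Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The estimator of Kraskov, Stögbauer and Grassberger (KSG) is a standard way to obtain Mutual Information (MI) from $n$ points in the plane. Its iterative version by Vollmer and Böhm sorts all points before giving a first result and reaches the KSG value in time $O(n\sqrt n)$. In this article, we show that an accurate result does not require reading most of the points. We assume a fixed number of neighbors and no repeated values within an attribute, and we make no distributional assumption.

For integer coordinates with $O(\log n)$ bits on a word RAM, our iterative estimator gives a confidence interval of half-width $\epsilon\le1$ for the KSG value after expected time
$$O\big(n\cdot\min\{1,A/\ln n\}\big),\qquad A=\ln\frac{\ln n}{\epsilon}.$$
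This is $O(n\log\log n/\log n)$ for constant $\epsilon$. We prove that the bound is optimal for every $\epsilon\in[0,1]$. For real coordinates, our upper bound is larger by a factor of $\log n$. We also determine how many points must be read: for fixed $\delta>0$ and $n^{-1/2+\delta}\le\epsilon\le1$, the number is $(1+o(1))\,n\cdot 2A/(2A+\ln n)$. These results are asymptotic, and we do not report experiments.

## 1 INTRODUCTION

**Motivation.** MI measures how strongly two attributes depend on each other, whatever the shape of the dependency. For continuous data it is commonly estimated with the KSG [8], which averages one nearest-neighbor term per point. Many analyses need only a few digits of this average.

Vollmer and Böhm [17] exploit this with their iterative estimator IMIE, which evaluates the terms in random order. Their main theorem [17, Theorem 5.3] bounds the nearest-neighbor search of an iteration by amortized $O(\sqrt n)$. With an initialization in $O(n\log n)$, the exact value is available after time $O(n\sqrt n)$. Better search structures reduce these costs. However, even one exact term requires reading every point, since any unread point could be the nearest neighbor.

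*Scenario.* A large table resides in memory, and an analyst asks whether the KSG value of two columns exceeds a threshold. An answer within $0.1$ nat is sufficient. Must the system scan both columns to guarantee this accuracy?

**Challenges.** Applying the KSG to a subsample does not give such a guarantee. Subsampling changes the nearest neighbors and can hide fine structure, which may shift the result by order $\log n$. An estimator must therefore account for neighbors it has not seen. Next, the terms of the KSG overlap, because one point can enter the marginal counts of many others. Error bounds have to cover these dependencies. Finally, reading fewer points only saves time if processing them is cheap as well.

**Contributions.** We present XMIE, an eXtrapolating Mutual Information Estimator. Throughout, the number $k$ of neighbors is fixed, and values within each attribute are distinct. As in [17], errors refer to the KSG value of the given data. For $\epsilon\in[0,1]$ we write $A=\ln((\ln n)/\epsilon)$, with $A=\infty$ for $\epsilon=0$.

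*Quality of Estimation.* XMIE publishes a sequence of confidence intervals that ends with the exact value. With probability at least $1-1/n$, all of them are correct simultaneously (Theorem 4.6). The proof uses no normal approximation.

*Complexity.* On integer data with $O(\log n)$ bits per value, XMIE reaches half-width $\epsilon$ in expected time $O(n\min\{1,A/\ln n\})$, without knowing $\epsilon$ (Theorem 5.3). This is $o(n)$ whenever $\epsilon=n^{-o(1)}$. Table 1 gives an overview. Our bounds for the exact value follow from known geometric tools. The new results concern the time before that value is reached.

*Optimality.* No randomized algorithm is asymptotically faster on such integer data (Corollary 6.4). For fixed $\delta>0$ and $n^{-1/2+\delta}\le\epsilon\le1$, we determine the number of points that must be read, including the leading constant (Theorem 6.3).

| Method | Time for half-width $\epsilon$ | Time for exact value |
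|---|---|---|
| Non-iterative KSG [18] | $O(n\log n)$ | $O(n\log n)$ |
| IMIE [17] | $O(n\log n)$, plus amortized $O(\sqrt n)$ per iteration | $O(n\sqrt n)$ |
| XMIE, real data | $O(n\min\{\ln n,A\})$ | $O(n\log n)$ |
| XMIE, integer data | $O(n\min\{1,A/\ln n\})$ | $O(n)$ |
| Any algorithm, integer data | $\Omega(n\min\{1,A/\ln n\})$ | $\Omega(n)$ |

Table 1: Time complexities. The last three rows refer to expected time.

## 2 RELATED WORK

Our work connects the computation of the KSG with statistical methods that infer properties of unseen data.

**Computing the KSG.** Vollmer, Rutter and Böhm [18] show that the exact KSG of real data has complexity $\Theta(n\log n)$. IMIE [17] is the closest predecessor of XMIE, and we reuse its search in two sorted arrays. Deferred data structures [1, 7] answer $m\le n$ search or nearest-neighbor queries in total time $O(n\log(m+1))$. Well-separated pair decompositions yield all nearest neighbors in time $O(n\log n)$ [3], and in time $O(n)$ for polynomially bounded spread [4]. All of these methods read the entire input. We are not aware of an earlier method that approximates the KSG of arbitrary data from $o(n)$ points.

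**MI from Subsamples.** Extrapolating information estimates across sample sizes is an established way to reduce bias [15]. Holmes and Nemenman [6] use subsamples to obtain error bars for the KSG and to detect its bias. These procedures target the MI of an underlying distribution and have no worst-case guarantee of the kind studied here.

**Estimating the Unseen.** Extrapolation beyond the observed sample goes back to Good and Toulmin [5]. Orlitsky et al. [11] stabilize it by random truncation. Valiant and Valiant [16] show that order $n/\log n$ samples suffice for the entropy of a distribution on $n$ symbols. Wu and Yang [19] study the number of distinct colors among $n$ balls. Polyanskiy and Wu [13] prove that sampling a fixed fraction $q\le1/2$ of the balls gives this number with optimal normalized error $n^{-q/(2(1-q))}$, up to logarithmic factors. Their analysis builds on the three-lines method for population recovery [10, 12].

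We take this complex-analytic approach from [10, 12, 13]. Our lower bound adapts their two-prior construction, and the same exponent underlies Theorem 6.3. Their upper bounds concern sums over independently observed classes, which the KSG is not. We add a stability bound for the KSG at complex sampling rates, an evaluation in time linear in the sample size, and a geometric construction for the lower bound. We also need control of the logarithmic factors as $q\to0$, since they determine the complexity for constant $\epsilon$.

## 3 FUNDAMENTALS

We first fix the estimator, the model of computation and two tools.

**Estimation.** Let $P$ be an array of $n$ points $p=(x_p,y_p)$ with pairwise distinct $x$-values and pairwise distinct $y$-values. Let $k\ge1$ be fixed and $n\ge\max\{16,k+1\}$. Distances $\|\cdot\|$ use the maximum norm. Each point orders the other points by distance, with ties broken by array position. The first $k$ of them form $kNN(p)$. The marginal count is
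$$MC^x(p)=\Big|\Big\{r\ne p:\ |x_r-x_p|\le\max_{s\in kNN(p)}|x_s-x_p|\Big\}\Big|,$$
and $MC^y(p)$ is analogous. With the digamma function $\psi$, the KSG in the form used in [17] is
$$\widehat I(P)=\psi(n)+\psi(k)-\frac1k-\frac1n\sum_{p\in P}\big(\psi(MC^x(p))+\psi(MC^y(p))\big).$$

For $Q\subseteq P$, with neighbors and counts taken within $Q$, we define
$$K(Q)=\sum_{p\in Q}\big(\psi(MC^x(p))+\psi(MC^y(p))-2\psi(k)\big),$$
and $K(Q)=0$ if $|Q|\le k$. Then
$$\widehat I(P)=\mathit{Offset}-K(P)/n,\qquad \mathit{Offset}=\psi(n)-\psi(k)-1/k.\tag{1}$$
A *$q$-sample* of $P$ contains each point independently with probability $q$. We abbreviate $L=2+2\ln n$.

**Model of Computation.** The array is in memory, and an *access* reads one point at a chosen position. We use a RAM with words of $\Theta(\log n)$ bits that can draw a random word in constant time. *Integer data* has integer coordinates of absolute value at most $n^{\beta}$, for a fixed $\beta\ge6$. For *real data*, arithmetic and comparisons on coordinates take constant time. Hidden constants may depend on $k$ and $\beta$.

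**Tools.** Suppose that a real function of $N$ independent variables changes by at most $\Delta$ when one variable changes. McDiarmid's inequality [9] states that, with probability at least $1-\alpha$, the function differs from its expectation by at most
$$\Delta\sqrt{N\ln(2/\alpha)/2}.\tag{2}$$

The second tool is a version of Stone's cone argument [14], see also [17, Lemma 5.1]. Let $D_j(p)$ be the distance from $p$ to its $j$-th neighbor in $Q$.

**Lemma 3.1.** *Let $z\in\mathbb R^2$ and $1\le j<|Q|$. At most $4j$ points $p\in Q$ with $x_p\ne x_z$ and $y_p\ne y_z$ satisfy $\|p-z\|\le D_j(p)$.*

*Proof.* Consider such points in one open quadrant at $z$, and let $p$ be the farthest from $z$. Each other such point $p'$ satisfies $\|p-p'\|<\|p-z\|\le D_j(p)$. So there are at most $j-1$ others. □

## 4 ITERATIVE ESTIMATION

The expected value of $K$ on a $\lambda$-sample is a polynomial in $\lambda$, and we want its value at $\lambda=1$. XMIE estimates this polynomial near $0$ from a sample and extrapolates. We first describe the polynomial, then the algorithm and its search procedure, and finally the error bounds.

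### 4.1 The Subsampling Polynomial

A *configuration* of $Q$ is a pair $(p,T)$ with $p\in Q$ and $T\subseteq Q\setminus\{p\}$, $|T|=k$. It defines three sets:

- $B$ contains the points of $Q\setminus(T\cup\{p\})$ that precede the last point of $T$ in the order of $p$.
- $C_x$ contains the points $r\in Q\setminus(T\cup B\cup\{p\})$ with $|x_r-x_p|\le\max_{s\in T}|x_s-x_p|$.
- $C_y$ is defined analogously.

We denote their sizes by $b$, $c_x$ and $c_y$. Whether a point belongs to one of these sets depends only on that point, $p$ and $T$. We have $T=kNN(p)$ exactly if $b=0$, and then the marginal counts are $k+c_x$ and $k+c_y$.

The last point of $T$ is the $(k+b)$-th neighbor of $p$. So for given $p$ and $b$ with $k+b<|Q|$, there are $\nu_b=\binom{k+b-1}{k-1}$ configurations. For complex $\lambda$ we define
$$\Lambda_c(\lambda)=\int_0^1(1-u)^{k-1}\,\frac{1-(1-u\lambda)^c}{u}\,du,\tag{3}$$
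$$f_Q(\lambda)=\lambda^{k+1}\sum_{(p,T)}(1-\lambda)^b\big(\Lambda_{c_x}(\lambda)+\Lambda_{c_y}(\lambda)\big).\tag{4}$$

**Lemma 4.1.** *We have $f_Q(1)=K(Q)$. If $S$ is a $q$-sample of $P$, then $\mathbb E f_S(\lambda)=f_P(q\lambda)$ for all $\lambda\in\mathbb C$.*

*Proof.* At $\lambda=1$ only configurations with $b=0$ remain, and $\Lambda_c(1)=\sum_{i=0}^{c-1}1/(k+i)=\psi(k+c)-\psi(k)$. This proves the first claim.

A configuration of $P$ survives in $S$ with probability $q^{k+1}$. The sets $T\cup\{p\}$, $B$ and $C_x$ are disjoint and are thus sampled independently. The same holds with $C_y$. For any fixed set $V\subseteq P$ and $z\in\mathbb C$, we have $\mathbb E(1-z)^{|V\cap S|}=(1-qz)^{|V|}$. Applying this with $z=\lambda$ and $z=u\lambda$ proves the second claim. □

*Example 4.2.* Let $k=1$ and $0<\lambda<1$. A configuration consists of $p$ and its $(b+1)$-th neighbor $r$. The factor $\lambda^2(1-\lambda)^b$ is the probability that a $\lambda$-sample keeps both points and drops the $b$ closer ones, which makes $r$ the nearest neighbor. Given this event, $\Lambda_{c_x}(\lambda)$ is the expected value of $\psi(MC^x(p))-\psi(1)$.

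### 4.2 XMIE

**Extrapolation.** For parameters $0<q\le1/2$ and $\tau\ge4$, let
$$R=\frac1{2q}+\frac1\tau,\qquad h(w)=\frac{e^{\tau(w-1)}}{w^{k+5}(w-1)}.$$
From a $q$-sample $S$ we estimate $K(P)/n$ by
$$F(S)=\frac1{2\pi n}\int_{-\infty}^{\infty}f_S\Big(\frac1{qw}\Big)\,h(w)\,dt,\qquad w=R+it.\tag{5}$$
This is a continuation formula of Carleman type [2]. The integral converges absolutely, and it is real by conjugate symmetry. If $f_S(\lambda)=\sum_j\phi_j\lambda^j$, taking residues at $0$ and $1$ gives
$$F(S)=\frac1n\sum_j\phi_j\,q^{-j}\Pr[\mathrm{Poisson}(\tau)\ge j+k+5].$$
So $F(S)$ is a randomly truncated version of the unbiased estimate $f_S(1/q)/n$, in the spirit of [11]. Computing all coefficients would be too slow. Instead, each iteration evaluates Equations 3 to 5 at one random configuration and one random pair $(t,u)$.

**Methods.** XMIE works in rounds, see Algorithm 1. A round uses
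$$\tau=\tfrac14\,q\ln n,\qquad m=\lceil n^{2/5}\rceil.\tag{6}$$
The half-width $\epsilon_q$ is given in Equation 12.

```
Algorithm 1: XMIE(P)
1  for each power of two q in [16 ln ln n / ln n, 1/2], ascending
2      Init: draw a q-sample S, and sort it by x and by y
3      Mean <- average of m independent calls of Iterate
4      publish (Offset - Mean) with half-width ε_q
5  Finish: compute the exact KSG, and publish it with half-width 0
```

```
Algorithm 2: Iterate
1  draw b ≥ 0 with probability 1/((b+1)(b+2))
2  if k+b ≥ |S| then return Z = 0
3  draw p uniformly from S, and call NNSearch(p, k+b)
4  T <- the (k+b)-th neighbor and a uniform (k-1)-subset of the earlier ones
5  compute c_x and c_y for the configuration (p,T) of S
6  draw a real t with density R/(π(R²+t²))
7  draw u in (0,1) with density 1/((u+1/n) ln(n+1))
8  return Z from Equation 7
```

With $w=R+it$ and $\lambda=1/(qw)$, the result of an iteration is
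$$\begin{aligned}Z=\operatorname{Re}\Big[&\frac{|S|\,|w|^2}{2nR}\,(b+1)(b+2)\,\nu_b\,h(w)\,\lambda^{k+1}(1-\lambda)^b\\&\cdot\ln(n+1)\Big(1+\frac1{nu}\Big)(1-u)^{k-1}\big(2-(1-u\lambda)^{c_x}-(1-u\lambda)^{c_y}\big)\Big].\end{aligned}\tag{7}$$
The bracket is the integrand of $F(S)$ at $(p,T,t,u)$, divided by the density with which this tuple is drawn. Hence $\mathbb E[Z\mid S]=F(S)$.

**Precision.** We generate $t=R\tan(\pi(U_1-\frac12))$, $u=((n+1)^{U_2}-1)/n$ and $b=\lfloor1/U_3\rfloor-1$ from uniform variables on $(0,1)$. Except with probability $O(n^{-4})$, both $U_1$ and $U_2$ lie in $[n^{-4},1-n^{-4}]$, and $O(\log n)$ bits of $U_3$ determine $b$. The bases $1-\lambda$ and $1-u\lambda$ have modulus at most $1$ (see Section 4.4), and their exponents are at most $n$. In this range, all factors of Equation 7 and their derivatives with respect to $U_1$ and $U_2$ are therefore polynomially bounded in $n$. So arithmetic with $O(\log n)$ bits yields $Z$ within $1/(2n)$ in polylogarithmic time. We compute *Offset* to the same precision.

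### 4.3 Nearest-Neighbor Search

NNSearch$(p,j)$ is the search of IMIE [17], applied to $S$ with a variable number $j$ of neighbors. It alternates between two scans of the sorted arrays, one by increasing $|x-x_p|$ and one by increasing $|y-y_p|$. A balanced tree holds the $j$ best points seen so far. The search stops when one scan is exhausted, or when its next coordinate difference exceeds the current $j$-th best distance. No unseen point can then be among the first $j$ neighbors.

For Line 5 of Iterate, binary search counts the points of $S$ in the $x$-interval of $(p,T)$. Subtracting $p$ and those of its first $k+b$ neighbors that lie in the interval gives $c_x$. We obtain $c_y$ in the same way.

### 4.4 Statistical Quality Indicators

The central step is to bound $f_Q$, and the influence of one point on it, at complex sampling rates.

**Lemma 4.3.** *Let $Q\subseteq P$, $r\in P\setminus Q$, and let $\lambda\in\mathbb C$ satisfy $d:=1-|1-\lambda|>0$. Then*
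$$|f_P(\lambda)|\le2Ln\,|\lambda|^{k+1}d^{-k}\quad\text{and}\quad|f_{Q\cup\{r\}}(\lambda)-f_Q(\lambda)|\le34kL\,|\lambda|^{k+1}d^{-k-2}.$$

*Proof.* We have $|\lambda|\le2$ and $|1-u\lambda|\le1-ud$ for $u\in[0,1]$. For $c\le n$, this gives
$$|1-(1-u\lambda)^c|\le\min\{2,2nu\}.\tag{8}$$
It follows from Equation 3 that
$$|\Lambda_c(\lambda)|\le L,\qquad|\Lambda_{c+1}(\lambda)-\Lambda_c(\lambda)|\le2\int_0^1(1-ud)^c\,du\le\frac2{d(c+1)}.$$
The binomial series gives
$$\sum_{b\ge0}\nu_b(1-d)^b=d^{-k},\qquad\sum_{b\ge0}(k+b)\,\nu_b(1-d)^b=k\,d^{-k-1}.$$
From now on we omit the common factor $\lambda^{k+1}$. The configurations with a given point $p$ contribute at most $2Ld^{-k}$ in absolute value. This proves the first bound.

Adding $r$ to $Q$ changes the sum in Equation 4 in four ways.

*New configurations with $p=r$.* They contribute at most $2Ld^{-k}$.

*New configurations with $r\in T$.* Here $r$ is among the first $k+b$ neighbors of $p$. For each $b$, Lemma 3.1 allows at most $4(k+b)$ such points $p$. The contribution is at most $2L\sum_b4(k+b)\nu_b(1-d)^b=8kLd^{-k-1}$.

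*Configurations of $Q$ for which $r$ joins $B$.* Let $b$ be the old size of $B$. Again $r$ is among the first $k+b$ neighbors of $p$ in $Q\cup\{r\}$. The term is multiplied by $1-\lambda$, so it changes by at most $4L(1-d)^b$. The total change is at most $16kLd^{-k-1}$.

*Configurations of $Q$ for which $r$ joins $C_x$ or $C_y$.* Consider $C_x$, and let $j_p\ge1$ be the absolute difference of the $x$-ranks of $p$ and $r$ in $Q\cup\{r\}$. The $j_p-1$ points between them belong to $T\cup B\cup C_x$. With the old sizes, we get
$$j_p\le k+b+c_x+1\le2(k+b)(c_x+1).$$
Increasing $c_x$ by one therefore changes the term by at most $4(k+b)(1-d)^b/(d\,j_p)$. Each value of $j_p$ occurs for at most two points, so $\sum_p1/j_p\le L$. The total change is at most $4kLd^{-k-2}$, and the same holds for $C_y$.

Since $d\le1$, the four contributions sum to at most $34kLd^{-k-2}$. □

We apply this lemma along vertical lines. If $\lambda=1/v$ with $\operatorname{Re}v=\frac12+\sigma$ and $\sigma>0$, then $|1-\lambda|^2=1-2\sigma/|v|^2$. Consequently,
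$$d\ge\sigma/|v|^2.\tag{9}$$
For $w=R+it$ and $\lambda=1/(qw)$, we have $\sigma=q/\tau$. This gives $|\lambda|^{k+1}d^{-k-2}\le(\tau/q)^{k+2}|w|^{k+3}$. Moreover, $|w-1|\ge1/\tau$ because $q\le1/2$. Together,
$$L\,|\lambda|^{k+1}d^{-k-2}\,|h(w)|\le\frac{eM}{|w|^2},\qquad\text{where }M=L\Big(\frac\tau q\Big)^{k+3}e^{\tau/(2q)-\tau}.\tag{10}$$

**Lemma 4.4.** *Let $0<q\le1/2$ and $\tau\ge4$, and let $S$ be a $q$-sample of $P$. With probability at least $1-\alpha$,*
$$\Big|F(S)-\frac{K(P)}n\Big|\le131\,L\,\tau^ke^{-\tau/2}+47kM\sqrt{\frac{\ln(2/\alpha)}{2n}}.\tag{11}$$

*Proof.* By Lemma 4.1,
$$\mathbb EF(S)=\frac1{2\pi i\,n}\int_{\operatorname{Re}w=R}f_P(1/w)\,h(w)\,dw.$$
We move the line of integration to $\operatorname{Re}w=\frac12+\frac1\tau\le\frac34$. Between the two lines, $f_P(1/w)$ is bounded, and $h(w)$ tends to $0$ uniformly as $|\operatorname{Im}w|\to\infty$. The only pole crossed is $w=1$, which contributes $f_P(1)/n=K(P)/n$.

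On the new line, Lemma 4.3 and Equation 9 give $|f_P(1/w)|\le2Ln\,\tau^k|w|^{k-1}$. Also, $|h(w)|\le4e^{1-\tau/2}|w|^{-k-5}$ and $\int|w|^{-6}dt\le\int(\frac14+t^2)^{-3}dt=12\pi$. So the bias is at most $48eL\tau^ke^{-\tau/2}\le131L\tau^ke^{-\tau/2}$.

By Lemma 4.3 and Equation 10, adding one point to $S$ changes $F(S)$ by at most
$$\frac{34k\,eM}{2\pi n}\int_{-\infty}^\infty\frac{dt}{R^2+t^2}\le\frac{47kM}n.$$
Equation 2, applied to the $n$ sampling decisions, completes the proof. □

**Lemma 4.5.** *Every iteration satisfies $|Z|\le6k(k+1)M$.*

*Proof.* Equation 8 gives $(1+\frac1{nu})\,|1-(1-u\lambda)^c|\le4$. As $\ln(n+1)\le L/2$, the second line of Equation 7 has modulus at most $4L$. Next,
$$(b+1)(b+2)\,\nu_b(1-d)^b\le k(k+1)\binom{b+k+1}{k+1}(1-d)^b\le k(k+1)\,d^{-k-2},$$
where the last step bounds one term of a binomial series by its sum. With $|S|\le n$, $R\ge1$ and Equation 10, we get $|Z|\le2e\,k(k+1)M$. □

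The half-width published in the round with rate $q$ is
$$\epsilon_q=131\,L\,\tau^ke^{-\tau/2}+26k(k+1)M\sqrt{\frac{\ln(2n^2)}m}+\frac1n.\tag{12}$$

**Theorem 4.6.** *With probability at least $1-1/n$, all intervals published by XMIE contain $\widehat I(P)$. There is a constant $C=C(k)\ge1$ such that $\epsilon_q\le C\,n^{-q/10}\ln n$ in every round.*

*Proof.* Every round has $\tau\ge4\ln\ln n\ge4$, so Lemma 4.4 applies. We use it with $\alpha=n^{-2}$. Given $S$, Lemma 4.5 and Equation 2 yield
$$|\mathit{Mean}-F(S)|\le6k(k+1)M\sqrt{2\ln(2n^2)/m},$$
except with probability $n^{-2}$. Since $m\le n$, these two bounds and the rounding error sum to at most $\epsilon_q$. Equation 1 and a union bound over the $O(\log\log n)$ rounds, including the exceptional events for precision, prove the first claim.

The first term of $\epsilon_q$ is $O(Le^{-0.4\tau})=O(n^{-q/10}\ln n)$. By Equation 6, $M\le L(\ln n)^{k+3}n^{1/8}$. So the other terms are at most $n^{-3/40}(\ln n)^{O(1)}=O(n^{-1/20})$. Finally, $n^{-1/20}\le n^{-q/10}$. □

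Because the intervals hold simultaneously, a user may stop XMIE by any rule, including one based on the results seen so far.

## 5 TIME COMPLEXITY

We begin with the cost of the search and then combine the costs of all methods.

### 5.1 Nearest-Neighbor Search

The following bound is essentially [17, Lemma 5.2]. We include a short proof for our variant of the search.

**Lemma 5.1.** *Let $1\le j<|S|$. For a uniformly random $p\in S$, NNSearch$(p,j)$ takes expected time $O(\sqrt{j|S|}\,\log n)$.*

*Proof.* Let $N_x(p)$ count the points $r\in S\setminus\{p\}$ with $|x_r-x_p|\le D_j(p)$, and define $N_y(p)$ analogously. After $N_x(p)$ steps, the $x$-scan has seen the first $j$ neighbors and meets the stopping condition. So the search takes $O(\min\{N_x(p),N_y(p)\})$ steps, each in time $O(\log n)$.

The product $N_x(p)N_y(p)$ counts the pairs $r,r'\ne p$ with $\|p-(x_r,y_{r'})\|\le D_j(p)$. By Lemma 3.1, each pair is counted for at most $4j$ points $p$. The average of the product is therefore at most $4j|S|$. By Jensen's inequality, the average of the minimum is at most $\sqrt{4j|S|}$. □

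### 5.2 Init, Iterate and Finish

In Init, the bitwise AND of $\log_2(1/q)$ random words yields $\Theta(\log n)$ sampling decisions at once. A table of size $O(\sqrt n)$ lets us extract each selected position in constant time. Drawing $S$ thus takes time $O(|S|+n\log(1/q)/\log n)$. This is $O(qn)$ in expectation, since $q\ge16\ln\ln n/\ln n$. On integer data, radix sort with base $\lceil\sqrt n\rceil$ takes time $O(|S|+\sqrt n)$. On real data, sorting takes time $O(|S|\log n)$.

In Iterate, all steps except the search take time $O((k+b)\log n)+(\log n)^{O(1)}$. The series $\sum_b\sqrt{k+b}/((b+1)(b+2))$ converges. By Lemma 5.1, an iteration therefore takes expected time $O(\sqrt n\log n)$. The $m$ iterations of a round take $O(n^{9/10}\log n)=o(qn)$.

Hence a round takes expected time $O(qn)$ on integer data and $O(qn\log n)$ on real data. As $q$ doubles, the same bounds cover all rounds up to rate $q$.

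Finish uses a *well-separated pair decomposition*. This is a rooted tree with $O(n)$ nodes whose leaves are the points, together with $O(n)$ ordered pairs $(V',V)$ of nodes. Nodes are identified with their sets of leaves. Every ordered pair of distinct points lies in exactly one product $V'\times V$, and the distance between $V'$ and $V$ exceeds twice the diameter of either set. Such a decomposition can be built in time $O(n\log n)$ [3]. It can be built in time $O(n)$ if the ratio of the largest to the smallest distance is polynomial in $n$ [4], as it is for integer data. Both results allow any fixed separation factor, so they apply to the maximum norm. The next proof is the argument of Callahan and Kosaraju [3], written for this norm.

**Lemma 5.2.** *Finish takes time $O(n)$ on integer data and $O(n\log n)$ on real data.*

*Proof.* If $r\in kNN(p)$ and $(p,r)\in V'\times V$, then all other points of $V'$ are closer to $p$ than $r$ is. So $|V'|\le k$.

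We traverse the tree from the root. The *candidates* of a node $V$ are those kept by its parent and the points of all sets $V'$ of size at most $k$ paired with $V$. Each candidate is farther than $2\operatorname{diam}V$ from $V$. Fix $z\in V$. We divide the plane into $O(1)$ cones at $z$ such that unit vectors in the same cone differ by at most $1/2$. In each cone we keep the $k$ candidates nearest to $z$. If $p$ is dropped and $p'$ is kept in the same cone, then for all $r\in V$,
$$\|p-p'\|\le\|p-z\|-\tfrac12\|p'-z\|<\|p-z\|-\operatorname{diam}V\le\|p-r\|.$$
So $V$ contains no point of $kNN(p)$.

Every node keeps $O(1)$ candidates, and the traversal takes time $O(n)$. Each leaf $r$ keeps all $p$ with $r\in kNN(p)$. From these $O(n)$ pairs we select the $k$ best for every $p$. Sorting the coordinates together with the endpoints of the marginal intervals then gives all marginal counts. On integer data we use radix sort for this. □

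**Theorem 5.3.** *Let $k$ be fixed, and let the values within each attribute be distinct. For every $\epsilon\in[0,1]$, XMIE publishes an interval of half-width at most $\epsilon$ after expected time*
$$O\big(n\min\{1,A/\ln n\}\big)\ \text{ on integer data},\qquad O\big(n\min\{\ln n,A\}\big)\ \text{ on real data}.$$

*Proof.* We may assume that $n$ is large enough for at least one round to exist. By Theorem 4.6, $\epsilon_q\le\epsilon$ holds once $q\ge q^*:=10(A+\ln C)/\ln n$.

If $q^*\le1/2$, the first such round has $q\le\max\{2q^*,\,32\ln\ln n/\ln n\}$. This is $O(A/\ln n)$ because $A\ge\ln\ln n$, and the bounds for the rounds apply. If $q^*>1/2$, then $A=\Omega(\ln n)$. By Lemma 5.2, the entire algorithm then runs within the stated time. □

## 6 OPTIMALITY

We now show that no algorithm needs substantially fewer accesses. We construct data whose KSG value reveals how many groups of points have size exactly $k$. Then we give two distributions of group sizes that differ in this respect but look alike in a sample.

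In this section, $\delta\in(0,\frac12)$ is fixed and $n^{-1/2+\delta}\le\epsilon\le1$, unless stated otherwise. All limits are for $n\to\infty$ and are uniform in $\epsilon$. Note that $\ln\ln n\le A\le(\frac12-\delta)\ln n+\ln\ln n$.

### 6.1 Data

Let $a_1,\dots,a_N$ be nonnegative integers. For each $i$ there are two *groups*: a *site* with $k+a_i$ points and an *anchor* with $k+1$ points. Let $Y=\sum_i(k+a_i)$ be the number of site points. Assume that the total number of points lies between $n$ and $2n$.

Let $e_j=j+4nj^2$ for $1\le j\le2n$. These offsets contain no arithmetic progression of length three. Indeed, $2e_j=e_{j'}+e_{j''}$ implies $2j=j'+j''$ by reduction modulo $4n$. It then implies $2j^2=j'^2+j''^2$, so $j'=j''$.

With $\omega=e_{2n}$ and $H=6N\omega$, site $i$ has the base point $(3\omega i,\,2Hi)$. Anchor $i$ has the base point $(H+3\omega i,\,2Hi+3\omega)$. We list one group label per point, in uniformly random order. The point at position $j$ is the base point of its label plus $(e_j,e_j)$. This gives an array $Q$, and the input $P$ consists of its first $n$ points. Within each attribute the values are distinct integers of size $O(n^5)$, so $P$ is integer data for large $n$.

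**Lemma 6.1.** $\displaystyle K(Q)=k\sum_{i:\,a_i=0}\Big(\psi\big(Y+(k+1)(i-1)\big)-\psi(k)\Big).$

*Proof.* On both axes, each group spans less than $\omega$, and different groups are at least $2\omega$ apart. The points of a group lie on a diagonal, and their distances from any one of them are distinct. In a group with more than $k$ points, all marginal counts therefore equal $k$, and the group contributes $0$.

Now let $p$ lie in site $i$ with $a_i=0$. Its first $k-1$ neighbors are the other points of the site. The points of anchor $i$ are at distance less than $H+\omega$, while groups with another index are at distance at least $2H-4\omega>H+\omega$. So the $k$-th neighbor is the point $r$ of anchor $i$ with the smallest offset.

The $y$-interval of $p$ contains only site $i$ and $r$, which gives $MC^y(p)=k$. The $x$-interval ends at $x_r$. It starts below $0$, because $x_p\le H/2+\omega<H-\omega<x_r-x_p$. It thus contains all sites, the first $i-1$ anchors and $r$. Excluding $p$, we get $MC^x(p)=Y+(k+1)(i-1)$. □

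### 6.2 Distributions of Group Sizes

For a summable sequence $g=(g_a)_{a\ge0}$ and a rate $q$, let $\tilde g_j=\sum_ag_a\Pr[\mathrm{Bin}(a,q)=j]$. If $g$ is the distribution of a count, $\tilde g$ is its distribution after sampling. The following construction adapts the method of [12, 13].

**Lemma 6.2.** *There is a constant $\theta>0$ with the following property. For $\tau\ge1$ and $q=\tau/(\tau+\ln n)$, there are distributions $\mu^+$ and $\mu^-$ on the nonnegative integers such that:*

1. *Both have the same mean $\bar a$, which is an absolute constant, and variance $O(1)$.*
2. *$\mu_0^+-\mu_0^-=2\theta\tau^{-4}e^{-\tau/2}$.*
3. *For $N\le n$, the $N$-fold products of $\tilde\mu^+$ and $\tilde\mu^-$ have total variation distance at most $1/10$.*

*Proof.* For $\sigma\ge1$ and $|z|<1$, let
$$G_\sigma(z)=(1-z)^8\exp\Big(\frac\sigma2-\frac\sigma{1-z}\Big)=\sum_{a\ge0}\gamma_a(\sigma)z^a.$$
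The exponential has modulus at most $1$, since $\operatorname{Re}\frac1{1-z}>\frac12$. For $j\le4$, the $j$-th derivative of $G_\sigma$ is this exponential times a fixed linear combination of the terms $\sigma^i(1-z)^{8-j-i}$, $0\le i\le j$. So it is $O(\sigma^4)$ on the disc. Cauchy's estimate, applied to $G_\sigma$ and its fourth derivative, yields an absolute constant $C_1$ with
$$|\gamma_a(\sigma)|\le C_1\sigma^4(a+1)^{-4}.\tag{13}$$
Letting $z$ increase to $1$ in $G_\sigma$ and $G'_\sigma$ shows that $\sum_a\gamma_a(\sigma)=\sum_aa\gamma_a(\sigma)=0$.

Let $\mu_a=c_0(a+1)^{-4}$ with $c_0=90/\pi^4$, which is a distribution. Set $g_a=\theta\tau^{-4}\gamma_a(\tau)$ and $\mu^\pm=\mu\pm g$. For $\theta\le c_0/(2C_1)$, we have $\mu/2\le\mu^\pm\le3\mu/2$. Claims 1 and 2 follow, as $\gamma_0(\tau)=e^{-\tau/2}$.

Sampling substitutes $1-q+qz$ for $z$ in a generating function. Since $\tau/q-\tau=\ln n$,
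$$G_\tau(1-q+qz)=q^8n^{-1/2}\,G_{\tau/q}(z).$$
Equation 13 therefore gives $|\tilde g_j|\le\theta C_1q^4n^{-1/2}(j+1)^{-4}$.

Next, $q\Pr[\mathrm{Bin}(a,q)=j]$ is the probability that success number $j+1$ occurs at trial $a+1$. That trial number has mean $(j+1)/q$. Jensen's inequality gives $\tilde\mu_j\ge c_0q^3(j+1)^{-4}$. Thus
$$\chi^2(\tilde\mu^+\,\|\,\tilde\mu^-)\le8\sum_j\frac{\tilde g_j^{\,2}}{\tilde\mu_j}=O(\theta^2/n).$$
The Kullback-Leibler divergence is at most $\chi^2$ and is additive over products. By Pinsker's inequality, the distance in Claim 3 is $O(\theta)$. A sufficiently small $\theta$ completes the proof. □

### 6.3 Number of Accesses

Let $s(n,\epsilon)$ be the smallest $s$ such that some randomized algorithm makes at most $s$ accesses and, on every input, returns $\widehat I(P)$ within $\epsilon$ with probability at least $3/5$. Accesses may be adaptive.

**Theorem 6.3.** *Let $k$ and $\delta\in(0,\frac12)$ be fixed, and let $n^{-1/2+\delta}\le\epsilon\le1$. For both integer data and real data with distinct values per attribute,*
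$$s(n,\epsilon)=(1+o(1))\;n\;\frac{2A}{2A+\ln n}.$$
*The upper bound also holds for success probability $1-1/n$.*

*Proof.* For the upper bound, we choose
$$\tau=2A+2(k+1)\ln A,\qquad q=\frac{\tau}{\tau+\ln n-\sqrt{\ln n}}.$$
For large $n$ we have $4\le\tau\le(1-\delta)\ln n$, and hence $q\le1/2$. We draw a $q$-sample $S$ and return $\mathit{Offset}-F(S)$. Consider Equation 11 with $\alpha=n^{-2}$. Since $e^{-\tau/2}=\epsilon A^{-k-1}/\ln n$, its first term is $O(\epsilon/A)$. Furthermore,
$$M/\sqrt n\le L\,(2\ln n)^{k+3}\,e^{-\tau/2}\,e^{-\sqrt{\ln n}/2},$$
so its second term is $o(\epsilon)$. We abort if $|S|>qn+n^{2/3}$, which has probability $o(1/n)$ by Equation 2. This proves the upper bound.

For the lower bound, we choose
$$\tau=2A-10\ln A,\qquad q=\frac\tau{\tau+\ln n},\qquad N=\Big\lceil\frac{n+\sqrt n\ln n}{2k+1+\bar a}\Big\rceil.$$
We pick a sign uniformly at random, draw $a_1,\dots,a_N$ independently from the corresponding distribution $\mu^\pm$ of Lemma 6.2, and build the data of Section 6.1.

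*The KSG value reveals the sign.* By Chebyshev's inequality, $|Y-\mathbb EY|\le\sqrt n\ln n$ with probability $1-o(1)$. Then $n\le|Q|\le n+3\sqrt n\ln n$, so the data is well defined. The weights
$$v_i=k\big(\psi(\mathbb EY+(k+1)(i-1))-\psi(k)\big)=\Theta(\ln n)$$
do not depend on the sign. We compare $K(P)$ with $\mu_0^\pm\sum_iv_i$ in three steps.

- Lemma 4.3 at $\lambda=1$, applied to the array $Q$, shows that deleting one point changes $K$ by $O(\ln n)$. So $K(P)=K(Q)+O(\sqrt n\ln^2n)$.
- Lemma 6.1 and $\psi'(x)=O(1/x)$ give $K(Q)=\sum_{i:a_i=0}v_i+O(\sqrt n\ln n)$.
- By Chebyshev's inequality, $\sum_{i:a_i=0}v_i=\mu_0^\pm\sum_iv_i+O(\sqrt n\ln^2n)$ with probability $1-o(1)$.

With probability $1-o(1)$, we thus have $\widehat I(P)=I^\pm+o(\epsilon)$, where $I^\pm=\mathit{Offset}-\mu_0^\pm\sum_iv_i/n$. By Lemma 6.2,
$$|I^+-I^-|=\Theta(\tau^{-4}e^{-\tau/2}\ln n)=\Theta(A\epsilon).$$
Consider an algorithm with error at most $\epsilon$ and success probability $3/5$. As $A\to\infty$, choosing the value $I^\pm$ closer to its output identifies the sign with probability at least $3/5-o(1)$.

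*Few accesses do not reveal the sign.* Suppose that the algorithm makes at most $s\le qn-n^{2/3}$ accesses. Given the group sizes, the labels it finds at new positions are draws without replacement from all $|Q|$ labels, however it chooses the positions. Label and position determine the point.

We can therefore simulate the algorithm as follows. We keep each of the $|Q|$ labels independently with probability $q$, shuffle those kept, and use the next one for each new position. With probability $1-o(1)$, at least $s$ labels are kept. Given the group sizes and this event, the answers have the correct distribution.

The simulation needs only the number of labels kept per group. For an anchor, this number does not depend on the sign. For a site, it is a draw from $\tilde\mu^\pm$ plus an independent $\mathrm{Bin}(k,q)$ variable. By Lemma 6.2, no procedure based on these numbers identifies the sign with probability above $\frac12+\frac1{20}$. This is a contradiction for large $n$.

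Hence $s(n,\epsilon)>qn-n^{2/3}=(1-o(1))\,n\cdot2A/(2A+\ln n)$. □

**Corollary 6.4.** *Let $k$ be fixed and $\epsilon\in[0,1]$. Suppose that a randomized algorithm returns $\widehat I(P)$ within $\epsilon$ with probability at least $2/3$ on all integer data with distinct values per attribute. Then its worst-case expected time is $\Omega(n\min\{1,A/\ln n\})$.*

*Proof.* Let $t$ be this expected time. By Markov's inequality, stopping after $15t$ accesses leaves a success probability of at least $3/5$. For $\epsilon\ge n^{-1/4}$, Theorem 6.3 gives the claim. For smaller $\epsilon$, the algorithm also achieves error $n^{-1/4}$, so $t=\Omega(n)$. □

### 6.4 Discussion

Theorem 5.3 and Corollary 6.4 show that one run of XMIE is optimal on integer data, up to constant factors, for all accuracies $\epsilon\in[0,1]$. For constant $\epsilon$, the number of points that must be read is $(2+o(1))\,n\ln\ln n/\ln n$. For $\epsilon=n^{-1/4}$, it is asymptotically one third of the data.

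These results have limits. The leading constant of Theorem 6.3 is attained by evaluating $F(S)$ in full, while XMIE reads more points by a constant factor to save time. Our constants are also large. Algorithm 1 has a sampling round only if $32\ln\ln n\le\ln n$, so we do not claim a practical speedup with these parameters. Finally, XMIE updates its interval once per round, whereas IMIE can do so after each iteration.

## 7 CONCLUSIONS

We have studied how quickly the KSG value of a bivariate data set can be approximated with guaranteed error, for fixed $k$ and distinct attribute values. XMIE extrapolates from a sample and thereby avoids the full pass over the data that exact pointwise terms require. On integer data with $O(\log n)$ bits per value, it reaches half-width $\epsilon\le1$ in expected time $O(n\min\{1,A/\ln n\})$, and this is optimal.

Two questions remain open. For real data, the number of accesses can be sublinear, but our time bound is not, and we have no matching lower bound on the time. It is also open whether a variant with smaller constants is useful at practical data sizes.
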